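# On the optimal steady state of finite-control-set systems: limit cycles minimize the quadratic cost for almost every stable plant with oscillatory dominant poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit cycle tracking designs for finite-control-set model predictive control (FCS–MPC) fix a period in advance, and leave open whether any periodic switching pattern is optimal. This paper studies that question for Schur stable linear plants of order at least two, with a finite integer control set, a nonzero constant reference and no state constraints. The criterion is the long-run average of the standard quadratic cost. We prove that for almost every such plant whose dominant poles are a complex pair, the optimal steady states are finitely many limit cycles. These cycles share one autocorrelation and remain exactly optimal under small changes of the plant and the reference. For almost every plant with a real dominant pole, we prove the weaker statement that the optimal autocorrelation is unique, rational and eventually periodic. Periodicity of the input remains open in that case.

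## I. INTRODUCTION

FCS–MPC drives the switches of a power converter directly. Since only finitely many inputs are available, the output cannot in general be held at a constant reference. The precision of the converter is then decided by the pattern into which the switches settle.

In [2] and [3], limit cycles of a chosen period are designed and stabilized for switched affine systems. In [1], Xu, Damsma and Lazar bring this idea to FCS–MPC and use it to reduce the current ripple of a power amplifier. In [4], their design is extended to guarantee recursive feasibility. Economic MPC schemes such as [5] start from the assumption that periodic operation is optimal.

These designs leave a basic question unanswered: is there a best limit cycle at all? The cost might keep decreasing as the period grows, with the infimum attained only by aperiodic switching. This does happen. A first-order plant with a positive pole, binary input and quadratic output cost is a lattice gas with a convex repulsive interaction. Its optimal patterns are periodic for almost every reference, but aperiodic for some [6], [7]. That analysis relies on convexity, which a resonant filter destroys.

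In ergodic optimization, the expectation that optimal orbits are periodic for almost every parameter is known as the Hunt–Ott conjecture [8]. In [9], it is proved for one trigonometric family. Periodic optimization is shown to be generic among Lipschitz costs in [10], and prevalent among them in [11]. In [12], it is shown to be prevalent among analytic costs over analytic expanding circle maps. These general theorems perturb the cost in infinitely many directions, so they do not apply to a prescribed finite-dimensional family. A quadratic cost has a further difficulty. It sees only pair correlations, so different patterns can have equal cost for *every* plant.

In this paper we consider stable plants of order at least two, a finite integer control set, a nonzero reference and the average quadratic cost, without state constraints. Theorem III.11 shows that, on an open set of full measure among the plants with complex dominant poles, all optimal steady states are limit cycles. No convexity or fast decay is assumed. For a real dominant pole we obtain only Theorem III.10, which describes the correlations and the complexity of the optimal inputs.

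The proof first shows that nearly optimal switching words are scarce. A planar argument then shows that the optimal correlations have bounded denominators, which leaves countably many candidates. Finally, the rotation of the dominant mode excludes each aperiodic candidate. Several tools are borrowed. The storage function is the sub-action of ergodic optimization [9], and the exchange inequality is familiar from Aubry–Mather theory. Proving low complexity before periodicity follows [10]–[13]. Word graphs were used for such problems in [14], and the calculus of special words is that of [15].

## II. PRELIMINARIES

The letter $K$ denotes positive constants that may change from line to line. They may depend on the plant, but not on the words or lengths under discussion. For matrices, $\langle J,c\rangle=\operatorname{tr}(J^\top c)$.

We consider the system
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k, \tag{1}$$
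where $x_k\in\mathbb R^n$ with $n\ge2$, $y_k\in\mathbb R^q$, and $u_k$ belongs to a finite set $\mathbb U\subset\mathbb Z^m$, for example $\{0,1\}^m$. The stage cost is that of standard FCS–MPC,
$$|y_k-r|^2+(u_k-u_{k-1})^\top R\,(u_k-u_{k-1}). \tag{2}$$
The dimensions, the set $\mathbb U$, the reference $r\neq0$ and the weight $R=R^\top\succeq0$ are fixed and arbitrary. A positive definite output weight can be absorbed in $C$ and $r$.

Let $\mathcal P$ be the set of plants $(A,B,C)$ such that $A$ is Schur stable, its eigenvalues are simple and nonzero, and its spectral radius $\rho$ is attained by just one real eigenvalue or one conjugate pair. This set is open and contains almost every stable plant. Write the dominant eigenvalue as $\lambda=\rho e^{\mathrm i\varphi}$ with $0\le\varphi\le\pi$. Plants with $0<\varphi<\pi$ are called *oscillatory* and form the open set $\mathcal P_{\rm osc}$.

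### A. The steady-state cost

An input $u\in\mathbb U^{\mathbb Z}$ has the steady-state response $x_k=\sum_{j\ge1}A^{j-1}Bu_{k-j}$. Let $\sigma$ be the left shift, let $P$ solve $P-A^\top PA=C^\top C$, and put $G=C(I-A)^{-1}B$. Then
$$|Cx_0|^2=x_0^\top Px_0-x_1^\top Px_1+2u_0^\top B^\top PAx_0+u_0^\top B^\top PBu_0$$
and $Cx_0=Gu_0+C(I-A)^{-1}(x_0-x_1)$. Hence, up to telescoping terms, (2) equals $f(\sigma^ku)$, where
$$f(u)=|r|^2-2r^\top Gu_0+\sum_{k\ge0}u_0^\top J_ku_{-k}, \tag{3}$$
$$J_0=B^\top PB+2R,\quad J_1=2B^\top PAB-2R,\quad J_k=2B^\top PA^kB\ \ (k\ge2). \tag{4}$$

A *law* is a shift-invariant probability measure on $\mathbb U^{\mathbb Z}$. Each limit cycle defines one. The *moments* of a law are $c_*=\mathbb E\,u_0$ and $c_k=\mathbb E\,u_0u_{-k}^\top$. Its average cost is $|r|^2+F(c)$, where
$$F(c)=-2r^\top Gc_*+\sum_{k\ge0}\langle J_k,c_k\rangle. \tag{5}$$

### B. Words and graphs

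A *subshift* is a nonempty closed invariant set $X\subset\mathbb U^{\mathbb Z}$. It is *minimal* if it contains no smaller subshift. The number of its words of length $L$ is $\Pi_X(L)$.

A word is *right special* if it extends to the right in $X$ by two different letters. *Left special* words are defined likewise, and a word with both properties is *bispecial*. There are at most $\Pi_X(L+1)-\Pi_X(L)$ special words of length $L$ of either kind. An infinite minimal subshift has arbitrarily long bispecial words.

The directed graph $\mathcal G_L(X)$ has the words of length $L$ as vertices. Each word of length $L+1$ is an edge from its prefix to its suffix. Closed walks correspond to periodic inputs. The graph is strongly connected if $X$ is minimal or is the support of an ergodic law.

### C. Problem formulation

Let $\beta$ be the infimum of the average cost over limit cycles of all periods. A law of cost $\beta$ is called *optimal*. Such laws exist by weak compactness. The closure $\Omega$ of the union of their supports is the set of optimal steady states.

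The first problem is whether $\Omega$ is finite, that is, a finite union of limit cycles. The second is whether these cycles stay optimal when the data are perturbed.

## III. MAIN RESULTS

### A. Exchanging pasts and futures

Let $V(u)$ be the infimum of $\sum_{k=0}^{N-1}(f(\sigma^ku')-\beta)$ over all $N\ge0$ and all $u'$ that agree with $u$ at negative times. Changing the inputs before time $-j$ changes such a sum by $O(\rho^j)$, uniformly in $N$. Comparison with the periodic extension of $u'_0\dots u'_{N-1}$ shows that $V$ is bounded. By dynamic programming,
$$g:=f-\beta+V\circ\sigma-V\ge0. \tag{6}$$
Both $V$ and $g$ change by $O(\rho^j)$ when the inputs before time $-j$ are changed. These bounds are locally uniform in the data.

Summing (6) shows that no input, from any initial state, has long-run average cost below $\beta$. Integrating (6) shows that $g=0$ on $\Omega$.

The *excess* of a $p$-periodic input is the sum of $g$ over one period. It equals $p$ times the difference between its average cost and $\beta$. Let $\mathcal L_k$ be the set of words of length $k$ that occur in a periodic input of excess at most $\rho^k$. The union $\mathcal L$ of these sets is closed under taking subwords.

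Every word of $\Omega$ lies in $\mathcal L$. Indeed, by Poincaré recurrence it occurs at time $0$ in a recurrent $u\in\Omega$. For each $j$ there are arbitrarily large $p$ such that the periodic extension of $u_0\dots u_{p-1}$ agrees with $u$ on $[-j,p)$. This extension has excess $O(\rho^j)$.

We also use a closing bound. Let $S$ be a set of words of length $k$, each of which ends at time $0$ in some $u$ with $g(u)\le\rho^k$. A closed walk with edges in $S$ contains a simple cycle through any given one of its edges. That cycle has
$$\text{period}\le|S|,\qquad \text{excess}\le K|S|\rho^k. \tag{7}$$

In a word $awb$, we call $w$ the *core* and index the two arms outwards: $a=\dots a_1a_0$ and $b=b_0b_1\dots$. Across a core of length $L$, the arms interact through
$$I_L(a,b)=\sum_{i,j\ge0}b_j^\top J_{L+1+i+j}\,a_i.$$
Choose eigenvectors $v_\pm$ such that $A^k=\operatorname{Re}(\lambda^kv_+v_-^\top)+O(\rho_2^k)$ with $\rho_2<\rho$. Put $d_+=2B^\top Pv_+$ and $d_-=B^\top v_-$. Then
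$$I_L(a,b)=\operatorname{Re}\big(\lambda^{L+1}\xi(a)\zeta(b)\big)+O(\rho_2^L), \tag{8}$$
where
$$\xi(a)=\sum_i\lambda^id_-^\top a_i,\qquad \zeta(b)=\sum_j\lambda^jd_+^\top b_j.$$

**Lemma III.1.** Fix a core $w$ of length $L$ and an arm length $N$.

(a) There are functions $\alpha,\alpha'$ such that, in any input containing $awb$, the sum of $g$ over the positions of $b$ equals
$$I_L(a,b)+\alpha(a)+\alpha'(b)+O(\rho^{L+N}). \tag{9}$$

(b) If $awb$, $a'wb$, $awb'$ and $a'wb'$ all lie in $\mathcal L$, then
$$|I_L(a-a',b-b')|\le K\rho^{L+N}. \tag{10}$$

(c) If the arms are infinite and $g$ vanishes along both $awb$ and $a'wb'$, then
$$I_L(a-a',b-b')\le0. \tag{11}$$

*Proof.* Sum (6) over the positions of $b$. Up to $O(\rho^{L+N})$, the initial value of $V$ depends only on $aw$, and the final value only on $wb$. Letters before $a$ contribute $O(\rho^{L+N})$ to the sum of $f$. This proves (a).

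In the alternating sum of (9) over the four words, $\alpha$ and $\alpha'$ cancel. In (b), each of the four sums of $g$ lies between $0$ and $N\rho^{L+2N}$. In (c), the two sums with a positive sign vanish and the other two are nonnegative, and we let $N\to\infty$. ∎

The lemma and (7) use only (6) and the bound on the variation of $V$. They hold for every $V$ with these properties.

### B. Non-cancellation estimates

Write $A=\rho\bar A$. A *ray* is the family of plants obtained by fixing $(\bar A,B,C)$ and varying $\rho\in(0,1)$. Along a ray, $\varphi$ and $v_\pm$ are constant, while $P$, $G$, $J_k$ and $d_+$ are holomorphic in $|\rho|<1$. The sets of plants considered below are Borel. By Fubini's theorem, we may therefore pass between "almost every plant" and "almost every $\rho$ on almost every ray".

The first lemma is a standard estimate of Cartan type.

**Lemma III.2.** Let $0<r_1<r_2<1$ and $M\ge3$. Let $h$ be holomorphic on $|z|\le r_2$, with $|h|\le M$ and $\max(|h(0)|,|h'(0)|)\ge1/M$. Then the set of $\rho\in[0,r_1]$ with $|h(\rho)|\le e^{-t}$ has measure at most
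$$K\log M\,\exp\big(-t/(K\log M)\big),$$
where $K$ depends only on $r_1$ and $r_2$.

*Proof.* By Cauchy's estimate, $|h|\ge r_1/M$ somewhere on $|z|=r_1$. By Jensen's formula, $h$ has at most $K\log M$ zeros in a disc of radius strictly between $r_1$ and $r_2$. Divide $h$ by their Blaschke product. Harnack's inequality bounds the modulus of the quotient below by $M^{-K}$ on $|z|\le r_1$. Hence $|h|\ge M^{-K}(\delta/2)^{K\log M}$ at points of that disc whose distance from the zeros is at least $\delta\in(0,1]$. The claim follows. ∎

An *integer pattern* is a bounded sequence $c=(c_*,c_0,c_1,\dots)$ with integer entries and $c_0$ symmetric. Its *order* $\operatorname{ord}c$ is the first $k$ with $c_k\neq0$. We set $\operatorname{ord}c=0$ if $c_*\ne0$, and $\operatorname{ord}0=\infty$.

The interaction $I_L(a-a',b-b')$ equals $F(c)$ for the pattern
$$c_k=\sum_{L+1+i+j=k}(b_j-b'_j)(a_i-a'_i)^\top,\qquad c_*=0.$$
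Its order is the least distance between a position where $a,a'$ differ and a position where $b,b'$ differ.

**Lemma III.3.** Almost every ray has the following property. Let $\mathcal C_L$ be any sets of nonzero integer patterns whose orders and entries are bounded by $L^4$. Suppose that $|\mathcal C_L|\le e^{h_L}$, where $h_L\ge\log L$. Then for almost every $\rho$, all large $L$ and all $c\in\mathcal C_L$,
$$|F(c)|\ge\rho^{\operatorname{ord}c+h_L\log^2L}. \tag{12}$$

*Proof.* Let $k=\operatorname{ord}c$, and let $Q_c$ be the coefficient of $\rho^k$ in $F(c)$. By (4) and (5),
$$Q_c=2\langle(CB)^\top C\bar A^kB,\,c_k\rangle\qquad(k\ge1),$$
$$Q_c=-2r^\top CBc_*+\langle(CB)^\top CB,\,c_0\rangle+2\langle R,c_0-c_1\rangle\qquad(k=0).$$
These are polynomials of degree at most four in $(B,C)$. We claim that their suprema on a fixed ball are at least $(1+k)^{-4}/K$.

For $k=0$, let $CB$ range over matrices of rank one. The claim follows because $r\ne0$, the matrix $c_0$ is symmetric, and $(c_*,c_0)$ is integer and nonzero.

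For $k\ge1$, the matrices $\bar A^k$ are bounded and have two eigenvalues at distance at least $k^{-2}/K$. This is clear if $\lambda$ is real. Otherwise it holds for almost every $\varphi$, because $|\sin k\varphi|\ge k^{-2}/K$. Thus $\bar A^k$ is at distance at least $k^{-2}/K$ from the scalar matrices. Consequently, for some unit row vector $z$, the vectors $z$ and $z\bar A^k$ span an area of at least $k^{-2}/K$.

Take $z$ as the only nonzero row of $C$. A bounded $B$ can then make $zB$ and $z\bar A^kB$ equal to any two coordinate vectors multiplied by $k^{-2}/K$. Selecting a nonzero entry of $c_k$ proves the claim.

By the multivariate Remez inequality [16], a polynomial of degree at most four is below $\eta$ times its supremum on at most a fraction $K\eta^{1/4}$ of a ball. Patterns with order and entries bounded by $L^4$ produce at most $L^K$ polynomials $Q_c$. By the Borel–Cantelli lemma, almost every $(B,C)$ satisfies $|Q_c|\ge L^{-K}$ for all of them, once $L$ is large. This condition does not involve $\mathcal C_L$.

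Fix such a ray and any $r_1<1$. Apply Lemma III.2 with $M=L^K$, to $F(c)/\rho^k$ if $k\ge2$ and to $F(c)$ if $k\le1$. The set of $\rho\le r_1$ on which (12) fails for some $c\in\mathcal C_L$ has measure at most
$$K\log L\,\exp(h_L-h_L\log L/K).$$
This is summable in $L$. ∎

**Lemma III.4.** For almost every plant there is $K_0$ such that, for all $k\geq1$ and all nonzero $\Delta,\Delta'\in(\mathbb U-\mathbb U)^k$,
$$|\xi(\Delta)|\ge e^{-K_0k},\qquad|\zeta(\Delta)|\ge e^{-K_0k}. \tag{13}$$
If the plant is oscillatory and the first nonzero indices of $\Delta$ and $\Delta'$ differ, then also
$$\big|\operatorname{Im}\big(\xi(\Delta)/\xi(\Delta')\big)\big|\ge e^{-K_0k}. \tag{14}$$

*Proof.* At $\rho=0$ we have $d_+=2B^\top C^\top Cv_+$. On almost every ray, neither this vector nor $d_-$ annihilates a nonzero element of $\mathbb U-\mathbb U$.

Let $i,i'$ be the first nonzero indices of $\Delta,\Delta'$. Regard $\xi(\Delta)$ and $\xi(\Delta')$ as polynomials in $\lambda$, and let $W$ be their Wronskian. The functions
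$$\frac{\xi(\Delta)}{\lambda^i},\qquad \frac{\zeta(\Delta)}{\lambda^i},\qquad \frac{W}{(i-i')\lambda^{i+i'-1}}\quad(i\ne i')$$
of $\rho$ satisfy Lemma III.2 with $M$ independent of $k,\Delta,\Delta'$. There are $e^{O(k)}$ of them. The Borel–Cantelli lemma therefore gives a lower bound $e^{-K_1k}$ for $|\xi(\Delta)|$, $|\zeta(\Delta)|$ and $|W|$, for almost every plant.

Now fix $B$, $C$, the eigenvectors and the non-dominant eigenvalues, and let $\lambda$ vary in the plane, with $|\lambda|\le r_1<1$. Restrict to those $\lambda$ for which the preceding bounds hold with a given integer $K_1$. The rational function $h=\xi(\Delta)/\xi(\Delta')$ has degree at most $k$. On this set it satisfies $|h|\le Ke^{K_1k}$ and $|h'|\ge e^{-K_1k}/K$.

By the area formula, the subset where $|\operatorname{Im}h|\le\eta$ has area at most $Kk\eta e^{3K_1k}$. Another application of the Borel–Cantelli lemma gives (14). ∎

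### C. Counting nearly optimal words

**Lemma III.5.** On almost every ray, the interval $(0,1)$ is covered, up to a null set, by countably many sets $\mathcal T$ with the following properties. Each lies in a compact subinterval of $(0,1)$, and the sets $\mathcal W_N=\bigcup_{\rho\in\mathcal T}\mathcal L_N(\rho)$ satisfy
$$|\mathcal W_N|\le\exp(KN^\gamma)\quad\text{for some }\gamma\in(\tfrac12,1). \tag{15}$$

*Proof.* We first treat one plant that satisfies Lemma III.4, by a count of Kővári–Sós–Turán type. Put $\Pi(N)=|\mathcal L_N|$. Let $N=Tk$, where $T$ is a large fixed integer.

Fix $w\in\mathcal L_N$. Form the bipartite graph in which $a\in\mathcal L_N$ is joined to $b\in\mathcal L_N$ when $awb\in\mathcal L$. By (8) and (10), every four-cycle satisfies
$$\big|\operatorname{Re}\big(e^{\mathrm i(N+1)\varphi}\xi(a-a')\zeta(b-b')\big)\big|\le K\kappa^N,\qquad\kappa=\max(\rho,\rho_2/\rho)<1. \tag{16}$$

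Call $b$ and $b'$ *close* if $|\zeta(b-b')|<\frac12e^{-K_0k}$. By (13), a word close to $b$ is determined by its $N-k$ outer letters. So at most $\Pi(N-k)$ words are close to $b$.

Suppose that $b$ and $b'$ are not close. Consider their common neighbours with $N-k$ prescribed outer letters, and let $\Delta,\Delta'$ be nonzero differences of such neighbours. If $\lambda$ is real and $T$ is large, (13) and (16) show that no such $\Delta$ exists.

In the oscillatory case, (13) and (16) show that the arguments of $\xi(\Delta)$ and $\xi(\Delta')$ agree modulo $\pi$ up to $Ke^{2K_0k}\kappa^N$. For large $T$, (14) then forces all these differences to have the same first nonzero index. In both cases there are at most $|\mathbb U|$ such neighbours. Thus $b$ and $b'$ have at most $|\mathbb U|\,\Pi(N-k)$ common neighbours in all.

Counting paths $b,a,b'$ and using the Cauchy–Schwarz inequality, the squared number of edges is at most $(1+|\mathbb U|)\Pi(N)^3\Pi(N-k)$. Summing over $w$ gives
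$$\Pi(3N)\le K\,\Pi(N)^{5/2}\,\Pi\big((1-1/T)N\big)^{1/2}.$$
Choose $\gamma_0\in(0,1)$ with $\frac52+\frac12(1-1/T)^{\gamma_0}<3^{\gamma_0}$. Since $\Pi(L+j)\le|\mathbb U|^j\Pi(L)$, induction gives
$$\Pi(L)\le\exp(KL^{\gamma_0})\quad\text{for all }L. \tag{17}$$

We now vary $\rho$. Let $\mathcal T$ be the subset of a compact subinterval on which (17) holds with given $K$ and $\gamma_0$. Countably many such sets cover almost all of almost every ray.

Let $\rho,\rho'\in\mathcal T$ satisfy $|\rho-\rho'|\le e^{-K_1k}$, with $K_1$ a large constant. By (7) and (17), each word of $\mathcal L_{2k}(\rho')$ occurs in an input of period at most $\exp(Kk^{\gamma_0})$, whose excess at $\rho'$ is at most $\exp(Kk^{\gamma_0})\rho'^{\,2k}$. Average costs, and hence $\beta$, are uniformly Lipschitz in $\rho$. For large $k$, the excess of this input at $\rho$ is therefore at most $\rho^k$. So both halves of the word lie in $\mathcal L_k(\rho)$.

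Cover $\mathcal T$ by $e^{O(k)}$ intervals of length $e^{-K_1k}$, and cut words of length $N$ into blocks of length $2k$. This yields
$$\log|\mathcal W_N|\le Kk+KNk^{\gamma_0-1}.$$
Taking $k=\lceil\sqrt N\rceil$ proves (15) with $\gamma=(1+\gamma_0)/2$. ∎

From now on, fix a ray on which the preceding lemmas apply, and one set $\mathcal T$. Statements about the plant are understood to hold for almost every $\rho\in\mathcal T$. We apply Lemma III.3 only to families built from the sets $\mathcal W_N$ and from integer exponents. There are countably many such families, so their exceptional sets can be discarded in advance.

**Lemma III.6.**

(a) Every subshift $X\subset\Omega$ satisfies $\Pi_X(L+1)-\Pi_X(L)\le(\log L)^K$ for large $L$.

(b) Let $a,a',b,b'$ be infinite arms whose subwords all lie in $\mathcal L$. If $a_0\ne a_0'$ and $b_0\ne b_0'$, then $\xi(a-a')\zeta(b-b')\neq0$.

*Proof.* (a) Put $M=M(L)=\lceil(\log L)^{3/(1-\gamma)}\rceil$. Consider the patterns of $I_\ell(a-a',b-b')$ with $\ell\le L$, arms in $\mathcal W_M$, $a_0\ne a'_0$ and $b_0\ne b'_0$. They have order $\ell+1$. By (15), Lemma III.3 applies with $h_L=KM^\gamma$, and $h_L\log^2L=o(M)$. Comparing (12) with (10), we see that for large $L$ no four words $awb,a'wb,awb',a'wb'$ of this form lie in $\mathcal L$.

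For each right special word of length $\ell\le L$, choose two continuations $b,b'$ of length $M$ with different first letters. The word is determined by $b$, $b'$ and its own first $M$ letters. Indeed, two different words with the same data would give an excluded quadruple, with their longest common suffix as core. Hence
$$\Pi_X(\ell+1)-\Pi_X(\ell)\le|\mathbb U|\,\Pi_X(M)^3\quad(\ell\le L),$$
and so $\Pi_X(L)\le KL\,\Pi_X(M(L))^3$.

Apply this last inequality at the lengths $M(L)$ and $M(M(L))$. At the length $M(M(M(L)))$, the trivial bound $\Pi_X(j)\le|\mathbb U|^j$ is at most $\log L$. Therefore $\Pi_X(M(L))\le(\log L)^K$, which proves (a).

(b) If either factor vanishes, its truncation to $k$ letters is $O(\rho^k)$ for every $k$. Lemma III.2 applies to these truncations with a fixed bound, as in the proof of Lemma III.4. By (15), the values of $\rho$ concerned have outer measure at most $K\exp(Kk^\gamma-k/K)$, which tends to zero. ∎

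### D. Correlations of the optimal steady states

**Lemma III.7.** All optimal laws have the same moments $\bar c$. For large $L$, every closed walk of $\mathcal G_L(\Omega)$ has mean $\bar c_*$ and has moments $\bar c_k$ for $0\le k\le L/2$.

*Proof.* By Lemma III.6, a simple directed cycle has length at most $L(\log L)^K$. One period is therefore a concatenation of at most $(\log L)^K$ words from the sets $\mathcal W_j$ with $j\le L$.

Take two such cycles, with lengths $p,p'$ and moments $c,c'$. Then $pp'(c-c')$ is an integer pattern. Its entries, and its order if it is nonzero, are bounded by $L^4$. Lemma III.3 applies to these patterns with $h_L=L^\gamma(\log L)^K$.

Along both cycles $g=O(\rho^L)$, so $|F(pp'(c-c'))|\le L^4\rho^L$. Hence the order is at least $L-o(L)$. Finally, the edge frequencies of any closed walk, and of any law on $\Omega$, are convex combinations of those of simple cycles. ∎

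Suppose that $\bar c_p=\bar c_0$ for some $p\ge1$. Then $\mathbb E|u_p-u_0|^2=0$ for every optimal law, so $\Omega$ consists of $p$-periodic sequences and is finite.

The other possibility will be called the *aperiodic case*. In that case, by Lemma III.7, every closed walk of $\mathcal G_L(\Omega)$ is longer than $L/2$ when $L$ is large. Fix a minimal subshift $X\subset\Omega$, which is necessarily infinite. For large $L$,
$$\text{two occurrences of a word of length }L\text{ in a sequence of }X\text{ are more than }L/2\text{ apart.} \tag{18}$$

We next count the bispecial words of $X$. Put $j=\lfloor L/4\rfloor$. A word of length $L$ has at most $\Pi_X(L+2j)/j\le(\log L)^K$ right extensions by $j$ letters. To see this, pad each extension with $i$ letters on the left and $j-i$ on the right, for $0\le i\le j$. By (18), the padded words are all different.

A bispecial word with length in $[L,L+j]$ is determined by its prefix of length $L$, one such extension of this prefix, and its suffix of length $L$. This again uses (18). The prefix is left special and the suffix is right special. So there are at most $(\log L)^K$ such words.

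We can therefore fix an integer $K_2\ge1$ such that $\Lambda=\lceil\log L\rceil^{K_2}$ has two properties for large $L$:

- $\Pi_X(\ell+1)-\Pi_X(\ell)\le\Lambda$ for all $\ell\in[L/2,2L]$;
- at most $\Lambda$ lengths in $[L/2,2L]$ carry a bispecial word.

Put $H=\Lambda^{\lceil10/(1-\gamma)\rceil}$. Call $L$ *quiet* if no bispecial word has its length in $[L-H,L]$. For large $L$, the interval $(L,L+3\Lambda H]$ contains a quiet length.

We shall show that, at quiet lengths, $\mathcal G_L(X)$ has no short cycles even when directions are ignored. Lemma III.3 alone cannot do this, because the pattern of such a cycle may vanish identically. The following geometric lemma handles that possibility.

**Lemma III.8.** Let $s\ge3$, with indices taken modulo $s$. Let $\xi_i,\zeta_j\in\mathbb C$, let $\alpha_i,\alpha'_j\in\mathbb R$, and put $E_{ij}=\operatorname{Re}(\xi_i\zeta_j)+\alpha_i+\alpha_j'$. Suppose that $|E_{ii}|\le\eta$ and $|E_{i+1,i}|\le\eta$ for all $i$, and that all other entries are at least $\delta$, where $\delta\ge8s^2\eta>0$. Then
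$$\Big|\sum_i\zeta_i(\xi_i-\xi_{i+1})\Big|\ge\frac{\delta}{4s}.$$

*Proof.* Let $S$ denote the sum, and put $\psi_j(z)=\operatorname{Re}(z\zeta_j)+\alpha'_j$. Relabel cyclically so that $Y=|\zeta_1-\zeta_0|$ is the largest difference between consecutive $\zeta_j$. Then $|\zeta_j-\zeta_k|\le sY$ for all $j,k$. Also $Y>0$, because $\psi_1-\psi_0$ takes different values at $\xi_0$ and $\xi_1$.

Change each $\alpha'_j$ by at most $2s\eta$ so that $\psi_{i-1}(\xi_i)=\psi_i(\xi_i)$ for all $i\ne1$. Then move $\xi_1$ by at most $2s\eta/Y$ so that this equality also holds for $i=1$. The sum $S$ changes by at most $2s\eta$. At each $\xi_i$, all other functions $\psi_j$ still exceed $\psi_i$ by at least $\delta/2$.

Now $\psi_i$ is the unique smallest function on the open segment from $\xi_i$ to $\xi_{i+1}$. At $\xi_i$, exactly $\psi_{i-1}$ and $\psi_i$ are smallest. Hence these segments form a simple closed polygon.

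The flux of the gradient of $\psi=\min_j\psi_j$ through this polygon is $\pm\operatorname{Im}S$. Since $\psi$ is concave and piecewise affine, the divergence theorem gives
$$|\operatorname{Im}S|=\sum_{\text{creases of }\psi}(\text{length inside the polygon})\times|\text{jump of }\nabla\psi|.$$

In the open disc of radius $\delta/(2sY)$ about $\xi_1$, only $\psi_0$ and $\psi_1$ can be smallest. This disc therefore meets only the two sides that end at $\xi_1$. The crease $\psi_0=\psi_1$ separates these sides, so one of its two radii lies inside the polygon. Its jump is $Y$, which gives $|\operatorname{Im}S|\ge\delta/(2s)$. Subtracting $2s\eta$ proves the lemma. ∎

**Lemma III.9.** In the aperiodic case, if $L$ is large and quiet, then $\mathcal G_L(X)$ has no undirected cycle with at most $N=\Lambda^3H$ edges.

*Proof.* Let $Z$ be such a cycle, taken to be simple. We regard it as a nonzero signed sum of edges.

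*Step 1: a common core.* Go once around $Z$, increasing the time by one on each forward edge and decreasing it by one on each backward edge. Shift the times into $[0,N]$, and place the vertex visited at time $t$ on the positions $[t,t+L)$. All these words agree on $[N,L)$, where they spell a word $w$.

The final time equals the initial time. Otherwise $w$ would occur twice in the initial vertex, at distance at most $N$, contrary to (18).

The time thus has $s\ge1$ local minima, alternating with $s$ local maxima. The minima occur at distinct right special words, so $s\le\Lambda$. Extend each minimum backwards in the graph to time $0$, and each maximum forwards to time $N$. This gives arms $a^i,b^i\in\mathcal W_N$ such that $a^iwb^i$ and $a^{i+1}wb^i$ spell walks in $\mathcal G_L(X)$. Writing $[\,\cdot\,]$ for the sum of the subwords of length $L+1$, we have
$$Z=\sum_{i\bmod s}\big([a^iwb^i]-[a^{i+1}wb^i]\big). \tag{19}$$

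*Step 2: reduction to four-cycles.* With $\alpha,\alpha'$ from Lemma III.1, put
$$\xi_i=\lambda^{L-N+1}\xi(a^i),\qquad\zeta_j=\zeta(b^j),\qquad E_{ij}=\operatorname{Re}(\xi_i\zeta_j)+\alpha(a^i)+\alpha'(b^j).$$
Let $\eta_0=L\rho^L$. Since $\rho_2^{L-N}=o(\rho^L)$, (8) and (9) give $E_{ij}\ge-\eta_0$ for all $i,j$. They also give $E_{ij}\le\eta_0$ for the pairs in (19), because $g=O(\rho^L)$ on each edge of a walk.

Regard the pairs $(i,j)$ as the edges of a complete bipartite graph. For a simple cycle $\Gamma$ in it, let $c(\Gamma)$ be the pattern of the alternating sum of $I_{L-N}(a^i,b^j)$ along $\Gamma$. Put
$$S(\Gamma)=\sum_{(i,j)\in\Gamma}\pm\,\xi_i\zeta_j=\sum_k\lambda^kd_+^\top c_k(\Gamma)\,d_-.$$
Then $|S(\Gamma)|\le K\Lambda N\rho^{\operatorname{ord}c(\Gamma)}$.

The pattern $c(\Gamma)$ depends only on $L$ and on at most $2\Lambda$ words of $\mathcal W_N$. So Lemma III.3 applies with $h_L=K\Lambda N^\gamma$. Put $\Theta=\rho^{-\Lambda^4N^\gamma}$. If $\eta\ge\eta_0$ and $E_{ij}\le\eta$ along $\Gamma$, then $|F(c(\Gamma))|\le3s\eta$. For large $L$, (12) therefore gives
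$$\rho^{\operatorname{ord}c(\Gamma)}\le\Theta\eta,\qquad|S(\Gamma)|\le\Theta\eta. \tag{20}$$

There are $s^2$ entries $E_{ij}$. Hence, for some $\eta=\eta_0\Theta^{2k}$ with $0\le k\le s^2$, no entry lies in $(\eta,\Theta^2\eta]$. Keep only the edges with $E_{ij}\le\eta$.

The resulting graph has no chordless cycle of length six or more. For such a cycle, Lemma III.8 would give $|S(\Gamma)|\ge\Theta^2\eta/(4s)$, contrary to (20). By repeatedly splitting along chords, (19) becomes a sum of terms
$$[awb]-[a'wb]-[awb']+[a'wb'], \tag{21}$$
each of which satisfies (20). If $s=1$, the sum is empty.

*Step 3: the cycle vanishes.* By (20) and the choice of $H$, the pattern of each term (21) has order at least
$$L-4\Lambda^6N^\gamma>L-H.$$
So no window of length $L-H+1$ contains both a difference of $a,a'$ and a difference of $b,b'$. Consequently (21) becomes zero when each edge is replaced by its prefix of length $L-H+1$. Thus $Z$ maps to zero under the prefix map $\mathcal G_L(X)\to\mathcal G_{L-H}(X)$.

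However, the prefix map $\mathcal G_{\ell+1}(X)\to\mathcal G_\ell(X)$ is injective on signed circulations when no word of length $\ell$ is bispecial. Indeed, let $\nu$ be a circulation in its kernel. For each word $z$ of length $\ell$, the matrix $\nu(a_0zb_0)$, indexed by the letters $a_0,b_0$, has zero row and column sums. It is supported on one row or one column, so it vanishes.

Since $L$ is quiet, it follows that $Z=0$, a contradiction. ∎

We use Helson's theorem [17]: if the Fourier coefficients of a finite complex measure on the circle take only the values $0$ and $1$, they agree with a periodic sequence outside a finite set. The same holds for any finite set of values, because a polynomial in such a sequence is again the Fourier sequence of a measure.

**Theorem III.10.** Fix $n\ge2$, a finite set $\mathbb U\subset\mathbb Z^m$, $r\ne0$ and $R\succeq0$. For almost every Schur stable plant (1) with the cost (2), all optimal laws have the same moments. These moments are rational, and $\bar c_k$ is eventually periodic in $k$. Moreover, $\Pi_\Omega(L)\le L(\log L)^K$ for large $L$.

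*Proof.* By Lemmas III.6 and III.7, only the rationality and eventual periodicity remain. They are clear if $\Omega$ is finite, so assume the aperiodic case.

Take an infinite sequence of large quiet lengths in which consecutive terms satisfy $L<L'\le L+3\Lambda H$. The prefix map $\mathcal G_{L'}(X)\to\mathcal G_L(X)$ is onto, and the first graph has at most $3\Lambda^2H$ more edges than the second.

Hence at most $3\Lambda^2H$ edges have several preimages, and these edges have at most $6\Lambda^2H$ preimages in total. By Lemma III.9, both edge sets are forests. Contract them. This leaves the first homology groups unchanged, and the induced map is bijective on edges and onto on vertices.

Both graphs are connected, so the rank of $H_1(\mathcal G_{L'}(X);\mathbb Z)$ is at most that of $H_1(\mathcal G_L(X);\mathbb Z)$. If the ranks are equal, the contracted map is a graph isomorphism. The ranks are eventually constant along the sequence. From then on, the prefix maps are isomorphisms on $H_1$.

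These maps preserve the signed length of a cycle. In a strongly connected graph, the signed lengths form the group generated by the lengths of the closed walks. So the greatest common divisor of those lengths is eventually a constant $p_0$.

By Lemma III.7, each closed walk of length $p$ makes $p\bar c_*$ and $p\bar c_k$ integer for $k\le L/2$. Therefore $p_0\bar c_*$ and all $p_0\bar c_k$ are integer. Each entry of $\bar c_k$ thus takes finitely many values. It is the Fourier sequence of a cross-spectral measure, so Helson's theorem applies. ∎

### E. Optimality of limit cycles

The last ingredient is Weyl's theorem [18, Ch. 1, Thm. 4.1]: for any distinct integers $L_j$, the sequence $L_j\varphi$ is equidistributed modulo $2\pi$ for almost every $\varphi$.

**Theorem III.11.** Fix $n\ge2$, a finite set $\mathbb U\subset\mathbb Z^m$, $r\ne0$ and $R\succeq0$. There is an open subset of $\mathcal P_{\rm osc}$, of full Lebesgue measure in $\mathcal P_{\rm osc}$, on which the following hold for the cost (2).

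1. The set $\Omega$ is a finite union of limit cycles. No input sequence, from any initial state, has a lower long-run average cost than these cycles.
2. These cycles have the same mean and the same autocorrelation.
3. The set $\Omega$ is unchanged by all sufficiently small perturbations of $(A,B,C,r,R)$.

*Proof.* *Step 1: a countable list of candidates.* There are countably many rational, eventually periodic moment sequences $c$. Suppose that such a $c$ is realized by a law on some infinite minimal subshift. Fix one such subshift $X_c$, independently of the plant.

Choose bispecial words $w^j$ of $X_c$ with strictly increasing lengths $L_j$. Each is the core of two sequences $a^jw^jb^j$ and $a'^jw^jb'^j$ of $X_c$ that differ at both letters adjacent to the core. Pass to a subsequence along which the four arms converge, to $a,a',b,b'$.

By Weyl's theorem, for almost every $\varphi$ the sequences $L_j\varphi$ are equidistributed for all $c$ simultaneously. Discard the rays where this fails, and those where $\varphi/\pi$ is rational.

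*Step 2: exclusion of the aperiodic case.* Suppose that this case occurs. By Theorem III.10, the sequence $\bar c$ is on the list of Step 1. The cost depends only on the moments, so the law chosen on $X_{\bar c}$ is optimal, and $X_{\bar c}\subset\Omega$. By (8) and (11),
$$\operatorname{Re}\big(e^{\mathrm i(L_j+1)\varphi}\,\xi(a-a')\,\zeta(b-b')\big)\le o(1)\qquad(j\to\infty). \tag{22}$$
The product $\xi(a-a')\zeta(b-b')$ is nonzero by Lemma III.6(b). Thus (22) contradicts equidistribution, and $\Omega$ is finite. Statement 1 now follows from (6), and statement 2 from Lemma III.7.

*Step 3: persistence.* Suppose that a sequence of data converging to the given data has ergodic optimal laws $\mu_j$ that are not carried by $\Omega$. The corresponding functions $V_j$ are bounded and equicontinuous. Pass to a subsequence along which they converge uniformly and the supports of $\mu_j$ converge to a subshift $\tilde X$.

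The limit of $V_j$ satisfies (6) and the variation bound for the given plant, and the resulting function $g$ vanishes on $\tilde X$. Every law on $\tilde X$ is therefore optimal, and so is carried by the finite set $\Omega$. By the variational principle for entropy, $\Pi_{\tilde X}(k)=e^{o(k)}$.

For each $k$, the graph $\mathcal G_k(\tilde X)$ equals that of $\operatorname{supp}\mu_j$ for large $j$, so it is strongly connected. Letting $k\to\infty$ in (7) shows that every word of $\tilde X$ lies in $\mathcal L$.

Weak limits of $\mu_j$ are carried by $\Omega$. Along a subsequence, typical sequences for $\mu_j$ therefore follow one fixed cycle of $\Omega$, of period $p$, for stretches whose lengths tend to infinity. By ergodicity these stretches are finite. Taking limits at their two ends gives two sequences in $\tilde X$. The first joins the cycle and follows it forever. The second follows the cycle from the infinite past and then leaves it.

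Shift the second sequence so that it leaves $L$ steps after the first one joins, with matching phase. This is possible for all positive $L$ in one residue class modulo $p$. The two sequences then have the form $awb$ and $a'wb'$, where $|w|=L$, $a_0\ne a'_0$, $b_0\ne b'_0$, and the arms do not depend on $L$.

Hence (22) holds along an arithmetic progression. Since $\varphi/\pi$ is irrational, this contradicts Lemma III.6(b).

Thus, for nearby data, all optimal laws are carried by $\Omega$. The cycles of $\Omega$ have equal moments, so they have equal cost for all data and all remain optimal. This proves statement 3 for almost every oscillatory plant. The set on which statements 1–3 hold is open, by statement 3. ∎

By Fubini's theorem, for almost every oscillatory plant the conclusion holds on an open set of references of full measure. Uniqueness of the cycle is not asserted. For a scalar input, a cycle and its time reversal always have the same cost.

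The complex poles are needed only to contradict (22). For a real dominant pole, we have not excluded aperiodic optimal inputs whose correlations are eventually periodic.

## IV. APPLICATION TO POWER AMPLIFIERS

### A. Performance of limit cycle tracking FCS–MPC

The controller of [1] penalizes the state and input errors from a given limit cycle with weights $Q_x\succ0$ and $Q_u\succ0$. Its terminal weight $Q_f\succ0$ satisfies $A^\top Q_fA-Q_f+Q_x\prec0$.

**Corollary IV.1.** Let the plant belong to the set of Theorem III.11. There is a period $p^*$ such that minimizing the average of (2) over $p^*$-periodic inputs gives a cycle of cost $\beta$. If the controller of [1] tracks this cycle, without state constraints, the closed loop attains the average cost $\beta$ for every horizon and every initial state.

*Proof.* Take for $p^*$ the period of a cycle in $\Omega$. As in [1], shift the optimal predicted input sequence and append the next input of the cycle. This shows that the MPC value decreases at each step by at least the tracking stage cost, so these stage costs are summable. Since $\mathbb U$ is finite and $Q_u\succ0$, the input equals that of the cycle after finitely many steps. The state then converges exponentially to the cycle. ∎

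### B. The amplifier model

In the amplifier of [1], the output current $i_o$ depends only on the difference of the two power stages. Let $i_d$ and $v_d$ be the differences of their inductor currents and capacitor voltages. Let $u\in\{-1,0,1\}$ be the difference of their switch states. Subtracting the two stage models gives
$$\begin{aligned}L_f\,\dot i_d&=-R_fi_d-v_d+2R_fi_o+V_{bus}u,\\ C_f\,\dot v_d&=i_d-2i_o,\\ L_m\,\dot i_o&=R_fi_d+v_d-(2R_f+R_m)i_o.\end{aligned}$$

The values in [1] are $L_f=44\,\mu$H, $C_f=0.4\,\mu$F, $R_f=62.2\,\mu\Omega$, $L_m=20$ mH and $R_m=10\,\Omega$. The poles are approximately $-498\ \mathrm s^{-1}$ and $(-1.8\pm2.39\cdot10^5\,\mathrm i)\ \mathrm s^{-1}$. The filter resonance is the slowest mode to decay. After sampling at 400 kHz, the model lies in $\mathcal P_{\rm osc}$ with $\varphi\approx0.60$.

Hence, for the 6 A reference, almost every third-order plant near this model has a limit cycle whose mean-square current error no controller can improve. This is a statement about almost every $(A,B,C)$. It does not certify the nominal circuit or the six-step cycle of [1], which was selected with an unsquared error norm.

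## V. CONCLUSIONS

This paper studied whether limit cycles are optimal among all switching strategies, for stable plants with a finite integer control set, a nonzero constant reference and the average quadratic cost. For almost every plant with oscillatory dominant poles, the optimal steady states were shown to be finitely many limit cycles that persist under perturbation. For these plants, limit cycle tracking FCS–MPC with a suitable period attains the best possible average cost. For almost every plant of order at least two with a real dominant pole, the optimal correlations were shown to be unique, rational and eventually periodic. Periodicity of the input in that case, a computable bound on the optimal period, and the treatment of state constraints remain open.

## REFERENCES

[1] D. Xu, S. Damsma and M. Lazar, "On the steady-state behavior of finite-control-set MPC with an application to high-precision power amplifiers," arXiv:2205.15668, 2022.

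[2] L. N. Egidio, H. R. Daiha and G. S. Deaecto, "Global asymptotic stability of limit cycle and $H_2/H_\infty$ performance of discrete-time switched affine systems," *Automatica*, vol. 116, 2020.

[3] M. Serieye, C. Albea, A. Seuret and M. Jungers, "Attractors and limit cycles of discrete-time switching affine systems: nominal and uncertain cases," *Automatica*, vol. 149, 2023.

[4] D. Xu and M. Lazar, "Finite control set model predictive control with limit cycle stability guarantees," arXiv:2407.07615, 2024.

[5] M. A. Müller and L. Grüne, "Economic model predictive control without terminal constraints for optimal periodic behavior," *Automatica*, vol. 70, 2016.

[6] J. Hubbard, "Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts," *Phys. Rev. B*, vol. 17, 1978.

[7] P. Bak and R. Bruinsma, "One-dimensional Ising model and the complete devil's staircase," *Phys. Rev. Lett.*, vol. 49, 1982.

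[8] B. R. Hunt and E. Ott, "Optimal periodic orbits of chaotic systems," *Phys. Rev. Lett.*, vol. 76, 1996.

[9] T. Bousch, "Le poisson n'a pas d'arêtes," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 36, 2000.

[10] G. Contreras, "Ground states are generically a periodic orbit," *Invent. Math.*, vol. 205, 2016.

[11] Z. Hao, I. Koval and Z. Li, "Prevalence of the periodicity of maximizing measures," arXiv:2611.34744, 2026.

[12] R. Gao, W. Shen and R. Zhang, "Typicality of periodic optimization over an expanding circle map," arXiv:2501.10949, 2025.

[13] R. Gao and W. Shen, "Low complexity of optimizing measures over an expanding circle map," arXiv:2206.05467, 2022.

[14] J. Bochi and Y. Zhang, "Ergodic optimization of prevalent super-continuous functions," arXiv:1501.00961, 2015.

[15] J. Cassaigne, "Complexité et facteurs spéciaux," *Bull. Belg. Math. Soc. Simon Stevin*, vol. 4, 1997.

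[16] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR Izv.*, vol. 7, 1973.

[17] H. Helson, "Note on harmonic functions," *Proc. Amer. Math. Soc.*, vol. 4, 1953.

[18] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*. Wiley, 1974.
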